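# A Coarse Space Can Make Chaotic Schwarz Iteration Exponentially Slow

Claude

*Autonomous unpublished manuscript*

## 1 Preface

Huang [9] proved that chaotic subspace correction reduces the energy norm of the error by a fixed factor in every *section*. A section is a stretch of the iteration, of any length, in which each of the $m$ subproblems is solved at least once. His application is the S-CR method, an overlapping Schwarz method built on a mesh of size $H$ with no coarse space, and his factor tends to 1 as $H\to0$. For cyclic orders the remedy is a coarse space [1],[3],[14]. We ask whether this remedy works for chaotic orders.

Let $1-\delta$ be the worst factor of a section. We first derive abstract upper and lower bounds for $\delta$. We then apply them to linear elements on uniform dyadic meshes of the unit square, for any symmetric uniformly elliptic operator in divergence form. If a coarse space of mesh size $H_c\ge4H$ is added to the S-CR method, then
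$$\delta\le C\exp(-cH_c^{-2})$$
for every fine mesh size $h\le H$ and all exact or convergent symmetric inexact solvers. For $H_c=4H$, which is about the diameter of a subdomain, this says $\delta\le Ce^{-cm}$. The exponential order is sharp when $H/h$ is bounded and the spectral bounds of the solvers are fixed. The same order holds for multigrid with chaotically ordered point relaxations. By contrast, the Laplacian with exact solves and no coarse space has $\delta\ge ch^2$. Finally, for bounded $H_c/h$, we show that the Schwarz method deteriorates like a power of the number of repetitions allowed in a section. The cases $H_c=H$ and $H_c=2H$ are left open.

Convergence under arbitrary orders is studied in [2],[4],[8], and the quantitative results there concern a fixed family of subspaces. Greedy and random orders retain a uniform rate [7], and asynchronous two-level solvers have been found to scale in experiments [5]. We borrow the device of turning a vector by many projections through small angles, which underlies the divergent products in [10],[11]. There the subspaces are designed for the purpose. Here the operator and the decomposition are given, and only the order is chosen. We know of no earlier exponential slowdown for a standard finite element decomposition.

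## 2 Description of the Algorithm

Let $A$ be symmetric positive definite (SPD) on a Hilbert space $V$ of dimension $d$. Put $a(u,v)=(Au,v)$, with norm $\|\cdot\|_A$. Orthogonality refers to $a$, and $P_U$ is the orthogonal projection onto $U$.

Let $V=\sum_{i=1}^mV_i$ and $P_i=P_{V_i}$. Let $Q_i$ be the projection onto $V_i$ for $(\cdot,\cdot)$, let $A_i=Q_iA|_{V_i}$, and let $R_i$ be an SPD approximation of $A_i^{-1}$. Algorithm A of [9] for $Au=f$ is
$$u^t=u^{t-1}+R_{\alpha_t}Q_{\alpha_t}(f-Au^{t-1}),\tag{2.1}$$
where the indices $\alpha_t$ are arbitrary. A step with index $i$ multiplies the error by $I-T_i$, where $T_i=R_iA_iP_i$.

We assume that all eigenvalues of all $R_iA_i$ lie in $[\omega_1,\omega]\subset(0,2)$, and put $\mu=\omega_1(2-\omega)$. Then $T_i$ is self-adjoint for $a$, and
$$\|v\|_A^2-\|(I-T_i)v\|_A^2\ge\mu\|P_iv\|_A^2,\qquad \|T_iv\|_A\le2\|P_iv\|_A.\tag{2.2}$$

A section is a finite sequence $\alpha_1,\dots,\alpha_\ell$ containing every index. Its error operator is $E=(I-T_{\alpha_\ell})\cdots(I-T_{\alpha_1})$. Define
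$$\delta=\inf\,(1-\|E\|_A),\tag{2.3}$$
the infimum being over all sections. Let $\delta_K$ be the infimum over sections in which no index occurs more than $K$ times.

A section followed by its reversal has error operator $E^*E$, whose spectral radius is $\|E\|_A^2$. Thus $\delta$ also measures the worst asymptotic rate of periodic orders.

## 3 Abstract Results

For a set $S$ of indices, let $F_S$ be the product of the operators $I-T_i$, $i\in S$, in some fixed order.

**Lemma 3.1** *Let $U=\sum_{i\in S}V_i$. Then $F_S$ is the identity on $U^\perp$, maps $U$ into itself, and has norm $q_S<1$ on $U$. Hence $\|F_S^L-(I-P_U)\|_A\le q_S^L$ for $L\ge1$.*

Proof. The first two statements hold for each factor. If $v\in U$ and $\|F_Sv\|_A=\|v\|_A$, then (2.2), applied to the factors in turn, gives $P_iv=0$ for all $i\in S$. So $v=0$. ∎

**Theorem 3.2** *Let $x_0,\dots,x_N$ be unit vectors in $\|\cdot\|_A$. Suppose that for $1\le\nu\le N$ there is an index set $S_\nu$ with $\sum_{i\in S_\nu}V_i=x_\nu^\perp$. Put $q=\max_\nu q_{S_\nu}$ and*
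$$\eta=\sum_{\nu=1}^N\bigl(1-a(x_{\nu-1},x_\nu)^2\bigr)+2\sum_{i=1}^m\min\{\|P_ix_0\|_A,\|P_ix_N\|_A\}.\tag{3.1}$$
*Then $\delta_{NL+1}\le\eta+Nq^L$ for every $L\ge1$. In particular, $\delta\le\eta$.*

Proof. Let $I_0$ be the set of indices with $\|P_ix_0\|_A\le\|P_ix_N\|_A$, and let $I_1$ be its complement. Then
$$E=F_{I_1}F_{S_N}^L\cdots F_{S_1}^LF_{I_0}$$
is the operator of a section in which no index occurs more than $NL+1$ times. All factors are contractions, so telescoping and (2.2) give
$$\|F_{I_0}x_0-x_0\|_A\le2\sum_{i\in I_0}\|P_ix_0\|_A,\qquad \|F_{I_1}x_N-x_N\|_A\le2\sum_{i\in I_1}\|P_ix_N\|_A.$$
By Lemma 3.1, replacing each $F_{S_\nu}^L$ by the projection onto the line through $x_\nu$ changes $E$ by at most $Nq^L$. The product of these projections maps $x_0$ to $\kappa x_N$, where
$$1\ge|\kappa|=\prod_\nu|a(x_{\nu-1},x_\nu)|\ge1-\sum_\nu\bigl(1-a(x_{\nu-1},x_\nu)^2\bigr).$$
Hence $\|Ex_0\|_A\ge1-\eta-Nq^L$. ∎

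The opposite bound follows the induction of [9, Lemma 3.7]. We collect the angles that occur into one determinant, as Meany [12] did for a single sweep.

**Theorem 3.3** *Suppose that each $V_i$ has a basis whose Gram matrix for $a$ has norm at most $\Lambda$. Let $\Delta$ be the least Gram determinant of a basis of $V$ selected from these vectors. Then $\delta\ge\frac12\mu\Delta(4\Lambda)^{-d}$.*

Proof. Fix a section and an initial error $x$, and define $\varepsilon\ge0$ by $\mu\varepsilon^2=\|x\|_A^2-\|Ex\|_A^2$. Let $\{0\}=U_0\subset U_1\subset\dots\subset U_r=V$ be the distinct spaces among the sums $V_{\alpha_1}+\dots+V_{\alpha_t}$. Thus $r\le d$. Put $b_l=\|P_{U_l}x\|_A$.

Consider the step at which $U_l=U_{l-1}+V_i$ is first reached. The error just before it is $z=(I-P_{U_{l-1}})x+w$, with $w\in U_{l-1}$ and $\|w\|_A\le b_{l-1}$. By (2.2), $\|P_iz\|_A\le\varepsilon$. So $y=(P_{U_l}-P_{U_{l-1}})x$ satisfies
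$$\|P_iy\|_A=\|P_i(z-w)\|_A\le\varepsilon+b_{l-1}.$$

Select from the basis of $V_i$ a basis $B_l$ of $U_l$ modulo $U_{l-1}$. Let $G_l$ be the Gram matrix of its components orthogonal to $U_{l-1}$, and put $s_l^2=\Lambda^{-|B_l|}\det G_l$. Since $\|G_l\|\le\Lambda$, we have $s_l^2\le\lambda_{\min}(G_l)/\Lambda\le1$.

Therefore $y=(I-P_{U_{l-1}})v$ for some $v\in V_i$ with $\|v\|_A\le\|y\|_A/s_l$. From $\|y\|_A^2=a(P_iy,v)$ we get $\|y\|_A\le(\varepsilon+b_{l-1})/s_l$, and so
$$b_l+\varepsilon\le\frac2{s_l}(b_{l-1}+\varepsilon).$$
The product of the $\det G_l$ is the Gram determinant of $\bigcup_lB_l$. Thus $\|x\|_A^2\le(4\Lambda)^d\varepsilon^2/\Delta$, which gives $1-\|E\|_A^2\ge\mu\Delta(4\Lambda)^{-d}$. ∎

## 4 An Application

Let $\Omega=(0,1)^2$ and $a(u,v)=\int_\Omega\sum_{i,j}a_{ij}\partial_iu\,\partial_jv\,dx$. The coefficients are measurable and symmetric, with
$$C_0|\zeta|^2\le\sum_{i,j}a_{ij}(x)\zeta_i\zeta_j\le C_1|\zeta|^2.\tag{4.1}$$
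Unless stated otherwise, the positive constants $c,C$ depend only on $C_0,C_1$. We write $\|\cdot\|_0$ for the $L^2$ norm, $|\cdot|_1$ for the $H^1$ seminorm, and $|\cdot|$ for the Euclidean norm.

For $s$ a negative power of 2, let $\mathcal T_s$ be the mesh of squares of side $s$, each cut by its diagonal of slope 1. Let $S^s$ be the space of continuous piecewise linear functions on $\mathcal T_s$ that vanish on $\partial\Omega$. Fix dyadic sizes
$$h\le H\le H_c/4\le1/8.$$
Put $V=S^h$ and $V_c=S^{H_c}$, with nodal bases $\{\phi_p\}$ and $\{\Phi_z\}$. We treat two decompositions.

**(a) The S-CR method with a coarse space.** For each closed triangle $\tau_i$ of $\mathcal T_H$, let $\Omega_i$ be the interior of the union of the closed triangles of $\mathcal T_H$ that meet $\tau_i$. The subspaces are $V_i=H_0^1(\Omega_i)\cap V$, as in [9], together with $V_c$. Here $m=2H^{-2}+1$.

**(b) Pointwise multigrid** [6]. The subspaces are the lines spanned by the nodal basis functions of all $S^s$, $h\le s\le1/2$. Here we set $H=h$ and $H_c=4h$, and $m$ is of order $h^{-2}$.

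Call a subspace *local* if it is a patch space in (a), or belongs to one of the two finest levels in (b). All other subspaces lie in $V_c$. The functions of a local $V_i$ vanish outside an open set $\Omega_i$ contained in a square of side $H_c$. Each $\Omega_i$ meets boundedly many others.

We use two standard estimates [13],[14]. The $L^2$ projection $Q$ onto $V_c$ satisfies
$$|Qv|_1+H_c^{-1}\|v-Qv\|_0\le C|v|_1.\tag{4.2}$$
If $\theta$ and $v$ are linear on a triangle $\tau$ of $\mathcal T_h$, and $|\theta|\le1$, then the nodal interpolant satisfies
$$|I_h(\theta v)|_{1,\tau}\le C\bigl(|v|_{1,\tau}+\|\nabla\theta\|_\infty\|v\|_{0,\tau}\bigr).\tag{4.3}$$

Our errors will have residuals made of point loads. Let $\mathcal P$ be the set of interior vertices of $\mathcal T_{H_c/4}$. For $\xi\in\mathbb R^{\mathcal P}$ define $x(\xi)\in V$ by
$$a(x(\xi),v)=\sum_{p\in\mathcal P}\xi_pv(p),\qquad v\in V.$$
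Call $\xi$ *balanced* if $x(\xi)\perp V_c$, that is, if
$$\sum_p\xi_p\Phi_z(p)=0\quad\text{for every interior vertex }z\text{ of }\mathcal T_{H_c}.\tag{4.4}$$
These equations do not involve the coefficients $a_{ij}$. This is why one construction serves for all operators.

**Lemma 4.1** *There is $\gamma>0$, depending only on $H_c/h$, such that for every balanced $\xi$ and every local $V_i$,*
$$c|\xi|\le\sqrt\gamma\,\|x(\xi)\|_A\le C|\xi|,\qquad \sqrt\gamma\,\|P_ix(\xi)\|_A\le C\max_{p\in\mathcal P\cap\Omega_i}|\xi_p|.$$
*The maximum over an empty set is zero.*

Proof. Let $\theta_p$ be the nodal basis function of $S^{H_c/4}$ at $p$. Let $\chi_p$ minimize $|\chi|_1^2$ among the $\chi\in V$ that equal 1 at $p$ and vanish wherever $\theta_p$ does. By translation, the minimum $\gamma$ does not depend on $p$.

The function $v=\sum\xi_p\chi_p$ has $a(x(\xi),v)=|\xi|^2$ and $|v|_1^2\le3\gamma|\xi|^2$. This gives the lower bound.

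For any $v\in V$ we have $\gamma\,v(p)^2\le|I_h(\theta_pv)|_1^2$. Summing and using (4.3),
$$\gamma\sum_{p\in\mathcal P}v(p)^2\le C\bigl(|v|_1^2+H_c^{-2}\|v\|_0^2\bigr).$$
Since $a(x(\xi),v)=a(x(\xi),v-Qv)$, this inequality applied to $v-Qv$, together with (4.2), gives the upper bound. For $v\in V_i$ we have $\|v\|_0\le H_c|v|_1$, and $\Omega_i$ contains at most 25 points of $\mathcal P$. This gives the last estimate. ∎

Call $W\subset\mathcal P$ *separated* if its points are at distance at least $H_c$ from $\partial\Omega$, and any two differ by at least $H_c/2$ in the maximum norm. Put $Z(W)=\{v\in V:v|_W=0\}$.

**Lemma 4.2** *Let $W$ be separated. Then each $\phi_y$ with $y\notin W$ belongs to a local subspace contained in $Z(W)$. Consequently $V_c+Z(W)$ is a sum of subspaces of the decomposition. Its orthogonal complement consists of the $x(\xi)$ with $\xi$ balanced and supported in $W$.*

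Proof. Only the first statement in case (a) needs an argument. No edge of $\mathcal T_H$ joins two points of $W$. Hence the smallest vertex, edge or triangle of $\mathcal T_H$ containing $y$ has a vertex $z\notin W$.

Some triangle $\tau_i$ at $z$ has no vertex in $W$. This is clear if $z\in\partial\Omega$. Otherwise the six neighbours of $z$ form the two triples $z\pm H\{(1,0),(1,1),(0,1)\}$. Each triple contains at most one point of $W$, and each neighbour lies on only two of the six triangles at $z$.

Every triangle containing $y$ contains $z$, so $y\in\Omega_i$ and $\phi_y\in V_i$. Now let $p\in W$. One of the three lines bounding $\tau_i$ has $p$ strictly on its outer side. The triangles at $p$ beyond the parallel mesh line through $p$ do not meet $\tau_i$. Thus $p\notin\Omega_i$, and $V_i\subset Z(W)$. ∎

The next lemma is the main step. It builds exponentially many lines, each orthogonal to a sum of our subspaces, with consecutive lines exponentially close.

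**Lemma 4.3** *Let $k\ge1$ be an integer with $19kH_c\le1$. Put $n=k^2$ and $N=(9^n-1)/2$. There are separated sets $W_0,\dots,W_N$, each of at most $Cn$ points, such that the balanced vectors supported in $W_\nu$ form a line. This line is spanned by a vector $\xi^\nu$ with the following properties:*

1. *$|\xi^\nu|\ge\max\{1,\,6\cdot3^{-n}\nu\}$; in particular $|\xi^N|\ge3^n$.*
2. *$\max_p|\xi_p^\nu-\xi_p^{\nu-1}|\le48\cdot3^{-n}$ for $1\le\nu\le N$.*
3. *$|\xi_p^0|\le4\cdot3^{-n}$ if the ordinate of $p$ exceeds $2kH_c$, and $|\xi^N_p|\le8$ if it is below $14kH_c$.*

Proof. The loads are placed along two paths. They decay along the first path, a set of switches passes a chosen fraction of them to the second, and they grow again along the second. We measure lengths in units of $H_c$.

*The paths.* For $1\le j\le9k$, let row $j$ be $[1,k+3]\times[2j-1,2j]$. Join rows $j$ and $j+1$ by the square $[k+2,k+3]\times[2j,2j+1]$ for odd $j$, and by $[1,2]\times[2j,2j+1]$ for even $j$. The union is a winding corridor, one coarse square wide, at distance at least 1 from $\partial\Omega$.

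Remove from its boundary the vertical edge at the left end of row 1 (the entrance) and the vertical edge at the free end of row $9k$ (the exit). Two disjoint paths $\Gamma_1,\Gamma_2$ remain. Each has at most $Cn$ coarse edges, and we direct both from entrance to exit.

The $k$ inner squares of each row are the *working squares*. Number them $1,\dots,9n$ along the corridor. Each has one horizontal side on $\Gamma_1$ and the other on $\Gamma_2$.

*The points.* The set $W$ contains the first and last vertices of $\Gamma_1$, the last vertex of $\Gamma_2$, and one point for each edge of either path. This point is the midpoint of the edge, with the following exceptions.

- In squares $1,\dots,n$, the point of the $\Gamma_1$ edge is the quarter point nearer its tail.
- Squares $n+1,\dots,7n$ form groups of three, numbered $j=0,\dots,2n-1$. In the third square of each group, the point of the $\Gamma_1$ edge is again the quarter point nearer its tail.
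- The first two squares of each group are *switches*. If a switch is off, its $\Gamma_1$ edge keeps the midpoint. If it is on, take the coarse triangle of the square that has this edge as its base. The point then has barycentric coordinates $\frac14,\frac14$ at the ends of the base and $\frac12$ at the apex. The apex lies on $\Gamma_2$.
- In squares $7n+1,\dots,9n$, the point of the $\Gamma_2$ edge is the quarter point nearer its head.

For every setting of the switches, $W$ is separated. Indeed, all ordinates are multiples of $\frac12$, so we need only compare points with equal ordinates. On a horizontal coarse line, each edge point is at least $\frac14$ from both ends of its edge. The three vertices in $W$ adjoin only path edges that carry midpoints. On the remaining horizontal lines, switch points and midpoints of vertical edges are at least 1 apart.

*The balance equations.* Only vertices of the two paths give nontrivial equations in (4.4). Read these equations along $\Gamma_1$ and then along $\Gamma_2$. Each introduces one new load: the load of the outgoing edge or, at the end of a path, the load at the vertex itself. The coefficient of this new load is at least $\frac14$. So the system is triangular, and the only free parameter is the load at the first vertex of $\Gamma_1$. We set that load equal to 1.

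Let $f(z)$ be the sum of all terms in the equation at $z$ other than the new one. Suppose the edge from $z$ to $z'$ carries the point $p$. Then $\xi_p=-f(z)/\Phi_z(p)$, so $|\xi_p|\le4|f(z)|$. This load contributes
$$-g\,f(z),\qquad g=\Phi_{z'}(p)/\Phi_z(p),$$
to $f(z')$. We have $g=\frac13$ at the quarter points of $\Gamma_1$, $g=3$ at those of $\Gamma_2$, and $g=1$ otherwise, whether a switch is on or off. A switch that is on also contributes $-2f(z)$ to $f$ at its apex.

It follows that $f$ on $\Gamma_1$ does not depend on the switches. There $|f|\le1$ throughout, $|f|\le3^{-n}$ after square $n$, and $|f|=3^{-n-j}$ at the two switches of group $j$.

Let $z^*$ be the tail of the $\Gamma_2$ edge in square $7n+1$. Up to $z^*$, all edges of $\Gamma_2$ have $g=1$. On this part, therefore,
$$|f|\le4\sum_{j\ge0}3^{-n-j}=6\cdot3^{-n},$$
and
$$f(z^*)=2\cdot3^{1-3n}\sum_{j=0}^{2n-1}3^{2n-1-j}(\sigma_j\epsilon_j+\sigma_j'\epsilon_j').\tag{4.5}$$
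Here $\epsilon_j,\epsilon_j'\in\{0,1\}$ are the settings of the switches, and the signs $\sigma_j,\sigma_j'$ do not depend on the settings.

Each bracket in (4.5) takes three consecutive integer values. So the sum takes $9^n$ consecutive integer values, including 0. For one choice of the sign $\sigma$, it therefore takes all the values $\sigma\nu$, $0\le\nu\le N$. Choose a setting for each $\nu$, with all switches off for $\nu=0$. This defines $W_\nu$ and $\xi^\nu$.

*The estimates.* Beyond $z^*$, each load on $\Gamma_2$ is $f(z^*)$ times a fixed number of modulus at most $4\cdot3^{2n}$. The last load has modulus $3^{2n}|f(z^*)|=6\cdot3^{-n}\nu$. This gives 1.

When $\nu$ increases by one, these loads change by at most $24\cdot3^{-n}$. The only other loads that change are those of the switches and those on $\Gamma_2$ before $z^*$. They are themselves at most $24\cdot3^{-n}$ in modulus. This gives 2.

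Finally, $\xi^0$ vanishes on $\Gamma_2$, square $n$ lies in row $k$, and $z^*$ lies in row $7k+1$. This gives 3. ∎

**Theorem 4.4** *Assume (4.1), and let the solvers be as in Section 2. For both decompositions (a) and (b),*
$$\frac\mu2\exp(-Ch^{-2})\le\delta\le C\exp(-cH_c^{-2}).\tag{4.6}$$
*The constants depend only on $C_0$ and $C_1$. In case (b), and in case (a) with $H_c=4H$ and $H/h$ bounded, both exponents are of order $m$.*

Proof. Take $k,n,N$ as in Lemma 4.3, and put $x_\nu=x(\xi^\nu)/\|x(\xi^\nu)\|_A$. By Lemma 4.2, each $x_\nu^\perp=V_c+Z(W_\nu)$ is a sum of subspaces of the decomposition. So Theorem 3.2 applies.

Differences of balanced vectors are balanced. Lemma 4.1 and properties 1 and 2 therefore give
$$1-a(x_{\nu-1},x_\nu)^2\le\frac{\|x(\xi^\nu-\xi^{\nu-1})\|_A^2}{\|x(\xi^\nu)\|_A^2}\le\frac{Cn\,9^{-n}}{1+9^{-n}\nu^2}.$$
The sum over $\nu\ge1$ is at most $Cn3^{-n}$.

In the second sum of (3.1), subspaces of $V_c$ contribute nothing. A local subspace contributes only if $\Omega_i$ meets $W_0$, which happens for at most $Cn$ indices. Each $\Omega_i$ lies entirely above the ordinate $2kH_c$ or entirely below $14kH_c$. By properties 1 and 3 and Lemma 4.1, its contribution is at most $C3^{-n}$. Altogether,
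$$\eta\le Cn3^{-n}.\tag{4.7}$$
The choice $k=\lfloor1/(19H_c)\rfloor$ proves the upper bound. If this number is zero, the bound is trivial for large $C$.

For the lower bound, apply Theorem 3.3 with the nodal bases. On every level the stiffness matrix of the Laplacian is the five-point matrix. It is an integer SPD matrix of norm at most 8. Hence we may take $\Lambda=8C_1$, and the stiffness matrix of $a$ on $V$ has determinant at least $C_0^d$.

A nodal function of $S^{2^jh}$ takes values in $2^{-j}\mathbb Z$ at the fine nodes, and there are at most $4^{-j}h^{-2}$ such functions. Let $B$ be the matrix of nodal values of any selected basis of $V$. Then
$$|\det B|\ge2^{-h^{-2}\sum_jj4^{-j}}\ge2^{-h^{-2}}.$$
Thus $\Delta\ge4^{-h^{-2}}C_0^d$. Since $d\le h^{-2}$, the lower bound follows. ∎

The slow sections are necessarily long. The last theorem shows how the rate passes from the classical uniform bound at $K=1$ to the bound (4.6).

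**Theorem 4.5** *In case (a), let $H_c/h\le M$. There are $c,C,\beta>0$, depending only on $C_0,C_1,\mu$ and $M$, such that*
$$cK^{-1}\le\delta_K\le CK^{-\beta}\qquad\text{for }1\le K\le\exp(cH_c^{-2}).$$

Proof. In this proof the constants may depend on $\mu$ and $M$. Write $P_c=P_{V_c}$, and let $r(v)=(a(v,\phi_p))_p$ be the nodal residual. Split $a(v,v)=a(v,Qv)+a(v,v-Qv)$ and use (4.2). For local $V_i$, test also with $\sum_{p\in\Omega_i}r_p(v)\phi_p$. We obtain
$$\|v\|_A\le C\bigl(\|P_cv\|_A+|r(v)|\bigr),\qquad\sum_{p\in\Omega_i}r_p(v)^2\le C\|P_iv\|_A^2.\tag{4.8}$$

Next, let a product $E$ use each index of a set $S$ between 1 and $K$ times, and no other index. The argument of [1],[14] gives
$$\sum_{i\in S}\|P_iv\|_A^2\le CK\bigl(\|v\|_A^2-\|Ev\|_A^2\bigr).\tag{4.9}$$
To see this, let $e_t$ be the successive errors, with $e_0=v$, and put $w_t=e_{t-1}-e_t$. By (2.2), both $\sum\|P_{\alpha_t}e_{t-1}\|_A^2$ and $\sum\|w_t\|_A^2$ are at most $C(\|v\|_A^2-\|Ev\|_A^2)$. If $i$ first occurs at step $t$, then
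$$P_iv=P_ie_{t-1}+\sum_{s<t}P_iw_s.$$
For local $V_i$ this sum has at most $CK$ nonzero terms. We apply the Cauchy–Schwarz inequality and then $\sum_i\|P_iw\|_A^2\le C\|w\|_A^2$. For the coarse space, the earlier $w_s$ are all local, and at most $CK$ of them are nonzero at any point. Hence $\|\sum_{s<t} w_s\|_A^2\le CK\sum_s\|w_s\|_A^2$. This proves (4.9). With (4.8) it gives $\delta_K\ge c/K$.

For the upper bound we estimate $q$ in Theorem 3.2. Let $S_\nu$ index $V_c$ and the local subspaces contained in $Z(W_\nu)$. Take $v\perp x_\nu$ and put $\varepsilon^2=\sum_{i\in S_\nu}\|P_iv\|_A^2$.

By Lemma 4.2 and (4.8), the part of $r(v)$ outside $W_\nu$ has norm at most $C\varepsilon$. Also $|a(v,\Phi_z)|\le C\varepsilon$ for every $z$. So the part of $r(v)$ on $W_\nu$ satisfies the triangular system of Lemma 4.3 with right-hand sides of size at most $C\varepsilon$.

That system has at most $Cn$ equations, pivots at least $\frac14$, and coefficients at most 1. Let $\lambda$ be the entry of $r(v)$ at the first vertex of $\Gamma_1$, and put $w=v-\lambda x(\xi^\nu)$. Forward substitution gives $|r(w)|\le e^{Cn}\varepsilon$. Since $v\perp x_\nu$ and $P_cw=P_cv$, (4.8) yields
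$$\|v\|_A\le\|w\|_A\le e^{Cn}\varepsilon.$$
Now (4.9) with $K=1$ gives $q\le1-e^{-Cn}$.

Consequently there is an $L$ with $Nq^L\le3^{-n}$ and $NL+1\le e^{C_2n}$, where $C_2$ is a constant. Theorem 3.2 and (4.7) give $\delta_K\le Cn3^{-n}$ whenever $K\ge e^{C_2n}$.

Given $K$, take the largest square $n=k^2$ with $e^{C_2n}\le K$. The condition $19kH_c\le1$ holds if $K\le\exp(C_2H_c^{-2}/361)$. If $k\ge1$, then $n\ge(\log K)/(4C_2)$, and the bound follows. If $k=0$, then $K$ is bounded and the bound is trivial. ∎

**Remark 4.6** The coarse space is the cause of the slowdown. Take the Laplacian with exact solves, and omit $V_c$ from (a). The classical comparison argument for M-matrices (cf. [2]) then applies, because each $I-P_i$ is a nonnegative matrix in the nodal basis.

The nodal function $w=\sin\pi x_1\sin\pi x_2$ is discretely superharmonic. Its iterates remain so and decrease. Once a subdomain containing the node $p$ has been solved, the value at $p$ is at most the mean of $w$ over the four neighbours of $p$, which is $\cos(\pi h)\,w(p)$. Hence every section has spectral radius at most $\cos\pi h$. Applying this to $E^*E$ gives $\delta\ge ch^2$.

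For $H_c=4H$ and bounded $H/h$, adding the single subspace $V_c$ thus lowers the guaranteed gain per section from at least $c/m$ to at most $Ce^{-cm}$.
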